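# A Short Proof of the Round Bound for FilterBoost

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Bradley and Schapire's bound on the number of rounds FilterBoost needs to reach a target error. Along a single example, the booster's total progress is a Riemann sum of the decreasing function $1/(1+w)$, so it is at most $\ln 2$. Taking one expectation gives the theorem with its original constant, for exact and estimated edges alike. Because the argument rests only on monotonicity, it also covers MadaBoost's weights without assuming that the edges decrease. Separately, we show that the bound is optimal up to a factor tending to $3/2$, and that a simplified form stated alongside it is false.

## 1. Introduction

A filtering booster draws fresh examples from an oracle on every round and keeps each with a probability that depends on how badly it is currently classified. FilterBoost (Bradley and Schapire, 2007) uses the logistic function for this probability. Its main guarantee is that weak hypotheses with edges at least $\gamma$ bring the error below $\varepsilon$ within $O(\varepsilon^{-1}\gamma^{-2})$ rounds, even if $\gamma$ is unknown and the edges are only estimated. The precise statement is Theorem 7 in the extended version of their paper (Bradley, n.d.), which we call *the report*. The report's Theorem 4 treats exact edges.

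In Section 2, we recall the algorithm, prove this guarantee from the definitions, and compare the proof with the original. In Section 3, we apply the same proof to other filters and discuss tightness. The main proof uses nothing from Section 3 or the Appendix.

### 1.1 Boosting-by-Filtering

Let $D$ be a distribution on $X\times\{-1,+1\}$. Expectations and probabilities are over $(x,y)\sim D$ unless marked otherwise, and we often omit the argument $(x,y)$.

On round $t$, a filter accepts an example with probability $q_t(x,y)$. Its overall acceptance rate is $p_t=\mathrm E[q_t]$, and accepted examples have distribution $D_t=Dq_t/p_t$. The weak learner returns $h_t:X\to\{-1,+1\}$, whose *edge* is $\gamma_t=1/2-\Pr_{D_t}[h_t(x)\ne y]$. Equivalently,

$$\mathrm E[q_t\,y\,h_t]=2\gamma_tp_t. \tag{1}$$

The booster gives $h_t$ a weight $\alpha_t$. We write $F_t=\sum_{s<t}\alpha_sh_s$ and $err_t=\Pr[yF_t(x)\le0]$, so ties count as mistakes.

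### 1.2 Related Work

The closest work is Bradley and Schapire's own proof, which is the simplest we know for the theorem at this strength. It adapts the one-step analysis of the logistic loss by Collins et al. (2002), together with ideas from MadaBoost (Domingo and Watanabe, 2000).

Other approaches give weaker bounds. As the report notes, the framework of Shalev-Shwartz and Singer (2006) yields a number of rounds proportional to $\varepsilon^{-2}$. Telgarsky (2013) obtains the same dependence for logistic boosting with line search. Naghibi and Pfister (2014) remove the assumption of decreasing edges for a variant of MadaBoost, again with $\varepsilon^{-2}$.

Our ingredients are all known. Bounding a sum by the integral of a monotone function is classical, and is routine in online learning (Orabona, 2019). Following one example through every round before averaging is a device of Impagliazzo (1995) and Servedio (2003). The linear expression for $e^{-\alpha u}$ used below appears in Schapire and Singer (1999).

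## 2. The FilterBoost Algorithm

FilterBoost has a parameter $\tau\in[0,1)$, the relative error allowed in edge estimates. On round $t=1,2,\ldots$, it does the following.

1. It obtains $h_t$ using the filter $q_t(x,y)=1/(1+e^{yF_t(x)})$.
2. It computes an estimate $\hat\gamma_t$ of $\gamma_t$ and sets $r_t=2\hat\gamma_t/(1+\tau)$.
3. It sets $\alpha_t=\frac12\ln\frac{1+r_t}{1-r_t}$.

Our $r_t$ is twice the report's corrected estimate $\hat\gamma'_t$. As there, step 3 presupposes $|r_t|<1$. The round bound is a deterministic statement about any run with accurate estimates, so sample sizes and the stopping rule play no part in it.

### 2.1 Analysis: Classification

**Theorem 1 (Bradley and Schapire)** *Suppose FilterBoost runs for $T$ rounds, with $\gamma_t\ne0$ and $|\hat\gamma_t-\gamma_t|\le\tau|\gamma_t|$ on each. Let $\gamma=\min_t|\gamma_t|$ and $\varepsilon>0$. If*

$$T>\frac{2\ln2}{\varepsilon\left(1-2\sqrt{1/4-\gamma^2\left(\frac{1-\tau}{1+\tau}\right)^2}\right)},$$

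*then $err_t<\varepsilon$ for some $t$ with $1\le t\le T$.*

**Proof.** Fix an example and put $w_t=e^{-yF_t(x)}$, so that $w_1=1$ and $q_t=w_t/(1+w_t)$. Since $1/(1+w)$ is decreasing, $\frac{a-b}{1+a}\le\int_b^a\frac{dw}{1+w}$ for all $a,b>0$, whichever is larger. Hence

$$\sum_{t=1}^T q_t\left(1-e^{-\alpha_tyh_t}\right)=\sum_{t=1}^T\frac{w_t-w_{t+1}}{1+w_t}\le\int_{w_{T+1}}^1\frac{dw}{1+w}\le\ln2. \tag{2}$$

Now take expectations. For $u=\pm1$, step 3 says that $e^{-\alpha_tu}=(1-r_tu)/\sqrt{1-r_t^2}$. The accuracy assumption says that $\frac{1-\tau}{1+\tau}\le\frac{r_t}{2\gamma_t}\le1$, and so $2\gamma_tr_t\ge r_t^2$. By (1), the $t$-th term on the left of (2) therefore has mean

$$p_t\left(1-\frac{1-2\gamma_tr_t}{\sqrt{1-r_t^2}}\right)\ge p_t\left(1-\sqrt{1-r_t^2}\right). \tag{3}$$

Every mistake has $q_t\ge1/2$, so $p_t\ge err_t/2$, and

$$\sum_{t=1}^T err_t\left(1-\sqrt{1-r_t^2}\right)\le2\ln2. \tag{4}$$

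Since $|r_t|\ge2\gamma\frac{1-\tau}{1+\tau}$, the assumption on $T$ forces the average of $err_1,\ldots,err_T$ below $\varepsilon$. ■

Setting $\tau=0$ gives the displayed bound of the report's Theorem 4. Since $1-\sqrt{1-z}\ge z/2$, any $T>\ln2/(\varepsilon\gamma^2)$ suffices in that case.

### 2.2 Comparison with the Previous Proof

The original proof introduces the expected negative log likelihood as a potential. It derives a recursion for $q_{t+1}$ in terms of $q_t$, substitutes this into a logarithm of likelihood ratios, and linearizes the logarithm. It evaluates the resulting exponential loss for exact edges (Lemma 3 of the report) and then again, by a comparison argument, for estimated edges (Lemma 6). Finally, it sums the drops in the potential and converts acceptance rates to error rates.

The proof above is simpler in two places. First, line (2) replaces the potential, the recursion, the substitution and the linearization. In the variable $w$, all that is needed is that $1/(1+w)$ decreases. Second, the left side of (3) is linear in the true edge, so the one inequality $2\gamma_tr_t\ge r_t^2$ handles exact, estimated and negative edges together.

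The two proofs remain related. The integral in (2) equals the drop in logistic loss, and the bound on each term, once averaged, is equivalent to inequality (5) of the report. The step $p_t\ge err_t/2$ is unchanged. What the new derivation shows is that the algebra specific to the logistic function can be omitted.

### 2.3 Confidence-Rated Predictions

Theorem 1 also holds for $h_t:X\to[-1,1]$ if (1) is taken as the definition of the edge. By convexity, $e^{-\alpha_tu}\le(1-r_tu)/\sqrt{1-r_t^2}$ for all $u\in[-1,1]$, and this is the direction the proof needs.

The report's notation allows real-valued $h_t$ with the edge measured by $\operatorname{sign}(h_t)$, but its proofs of Lemmas 3 and 6 use $|h_t|=1$. Some such convention is necessary. If $h$ has error $1/4$ and every $h_t$ is a tiny positive multiple of $h$, then the error and the edge of the sign both stay near $1/4$ for as many rounds as we please.

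## 3. Extensions

### 3.1 Other Filters

The same proof applies to a whole family of filters. We keep steps 2 and 3 of the algorithm and the notation $w_t=e^{-yF_t(x)}$.

**Theorem 2** *Let $g:(0,\infty)\to(0,\infty)$ be nonincreasing, with $wg(w)\ge\lambda>0$ for $w\ge1$. If step 1 uses the weights $q_t=w_tg(w_t)$, and the edges and estimates are as in Theorem 1, then*

$$\sum_{t=1}^T err_t\left(1-\sqrt{1-r_t^2}\right)\le\frac1\lambda\int_0^1g(w)\,dw.$$

**Proof.** Replace $1/(1+w)$ by $g(w)$ in (2), whose right side becomes $\int_0^1g$. Line (3) is unchanged, and $p_t\ge\lambda\,err_t$. ■

MadaBoost's weights $q_t=\min\{1,w_t\}$ correspond to $g(w)=\min\{1,1/w\}$ and $\lambda=1$. With exact edges and the $\alpha_t$ of step 3, any $T>1/(2\varepsilon\gamma^2)$ therefore suffices for these weights, in whatever order the edges occur.

### 3.2 A Lower Bound

The report's Theorem 4 ends by asserting that $T>\ln2/(2\varepsilon\gamma^2)$ suffices for FilterBoost with exact edges. This is half the value found in Section 2.1. It is deduced from $1-\sqrt{1-z}\le z$, where a lower bound on $1-\sqrt{1-z}$ is required. We did not include it in Theorem 1 because it is false, as the next theorem shows. The proof is in Appendix A.

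**Theorem 3** *Let $0<\varepsilon<1/2$ and $0<c<\frac23(1-\varepsilon)\ln2$. For every sufficiently small $\gamma>0$, there are a distribution on a finite set and binary weak hypotheses, each with edge exactly $\gamma$, for which FilterBoost with $\tau=0$ has $err_t\ge\varepsilon$ for all $t\le c/(\varepsilon\gamma^2)$.*

When $\varepsilon<1/4$, we may take $c>\frac12\ln2$, which refutes the assertion. The theorem also bears on the report's open question of whether FilterBoost has a tighter round bound. No bound $O(\gamma^{-2}\log(1/\varepsilon))$ follows from the edges alone, and as $\gamma\to0$, Theorem 1 with $\tau=0$ is within a factor $\frac{3}{2(1-\varepsilon)}$ of optimal.

## 4. Concluding Remarks

FilterBoost's round bound follows from one comparison of a sum with an integral and one expectation. Two questions remain. Theorem 3 takes $\gamma$ small in terms of $\varepsilon$, so it does not determine the rate for fixed $\gamma$ as $\varepsilon\to0$. It also uses an adversarial weak learner, and learners that maximize the edge over a fixed class may admit better bounds.

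## Appendix A: Proof of Theorem 3

We hold a set of mass $\varepsilon$ just on the wrong side of the decision boundary, while the other examples supply the required edge.

Let $T=\lfloor c/(\varepsilon\gamma^2)\rfloor$, $r=2\gamma$ and $\alpha=\frac12\ln\frac{1+r}{1-r}=r+O(r^3)$. Choose $\eta\in(0,1)$ so small that

$$2\kappa:=(1-\varepsilon)\ln2-\frac{3c}2-\frac{4c\eta}\varepsilon>0.$$

Implied constants depend only on $\varepsilon,c,\eta$, and $\alpha$ is small in terms of these. Note that $T\alpha^2=4c/\varepsilon+O(\alpha^2)$.

Let $x$ be uniform on $[0,1]$, with every label $+1$. Each $h_t$ will be a step function, so merging points on which all the hypotheses agree gives a finite instance. Partition $[0,1]$ into intervals $A_1,A_2$ of length $\varepsilon/2$ and an interval $B$ of length $1-\varepsilon$. Put $A=A_1\cup A_2$.

**The hypotheses on $A$:** Let $h_1=h_2=-1$ on $A$, and for $t\ge3$ let $h_t=(-1)^{t+i}$ on $A_i$. For $t\ge3$, the values of $F_t$ on $(A_1,A_2)$ are $(-2\alpha,-2\alpha)$ when $t$ is odd and $(-\alpha,-3\alpha)$ when $t$ is even. Thus $F_t\le0$ on $A$ on every round, and $err_t\ge\varepsilon$.

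Define

$$d_t=\int_Aq_t(r-h_t),\qquad b_t=\int_Bq_t,\qquad L_t=\int_B\ln(1+w_t).$$

The expansion $1/(1+e^z)=1/2-z/4+O(z^2)$ gives

$$d_t=\begin{cases}\varepsilon/2+O(\alpha)&t=1,2,\\ \varepsilon\alpha/2+O(\alpha^2)&t\ge3\text{ odd},\\ \varepsilon\alpha/4+O(\alpha^2)&t\ge4\text{ even}.\end{cases}$$

Hence every $d_t$ is positive, and $\alpha\sum_{t\le T}d_t=3c/2+O(\alpha)$. By (1), the edge of $h_t$ is exactly $\gamma$ if and only if

$$\int_Bq_th_t=rb_t+d_t. \tag{5}$$

It remains to define $h_t$ on $B$ so that (5) holds for all $t\le T$.

**Bounds on $L_t$:** Suppose $t\le T$ and (5) holds on all earlier rounds. Then

$$(1-\varepsilon)\ln2-\frac{3c}2-\alpha r\sum_{j<t}b_j-O(\alpha)\le L_t\le\ln2. \tag{6}$$

For the upper bound, (2) and (3) applied to the first $t-1$ rounds show that $\ln2-\ln(1+w_t)$ has nonnegative mean. For the lower bound, convexity of $z\mapsto\ln(1+e^{-z})$ gives $L_j-L_{j+1}\le\alpha\int_Bq_jh_j=\alpha(rb_j+d_j)$. We sum this over $j<t$, using $L_1=(1-\varepsilon)\ln2$.

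**Rounds 1 and 2:** Here $b_t=(1-\varepsilon)/2+O(\alpha)$, and the right side of (5) is $\varepsilon/2+O(\alpha)$, which lies in $[0,b_t]$. Let $h_t$ be a threshold function on $B$. As the threshold moves, the left side of (5) takes every value in $[-b_t,b_t]$, so some threshold satisfies (5).

**Reducing $b_t$:** Fix an interval $C\subset B$ of length $\eta/3$. From round 3 on, for as long as $b_t>\eta$, set $h_t=-1$ on $C$ and use a threshold on $B\setminus C$. Since $\int_Cq_t\le\eta/3$, the left side of (5) can take any value in $[0,\eta/3]$. The right side is positive and $O(\alpha)$, so (5) can be met.

At every round $t$ reached in this way, $F_t\le-(t-5)\alpha$ on $C$. Then (6) gives $\frac\eta3(t-5)\alpha\le L_t\le\ln2$. So we arrive at a round $s\le3/(\eta\alpha)<T$ with $b_s\le\eta$. On that round, $w_s\le e^{s\alpha}\le K:=e^{3/\eta}$ everywhere.

**The remaining rounds:** From round $s$ on, we maintain the invariants $b_t\le\eta$ and $\int_Bw_t\le K$. Suppose they hold on rounds $s,\ldots,t$, where $t\le T$. Then $\sum_{j<t}b_j\le s+\eta T$, so (6) gives $L_t\ge2\kappa-O(\alpha)\ge\kappa$. By the Cauchy–Schwarz inequality,

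$$\kappa^2\le L_t^2=\left(\int_B\int_0^{w_t}\frac{dv}{1+v}\right)^2\le\left(\int_Bw_t\right)\left(\int_B\int_0^{w_t}\frac{dv}{(1+v)^2}\right)\le Kb_t.$$

Therefore $\beta_t:=r+d_t/b_t$ is $O(\alpha)$, and it lies in $[r,1]$.

Divide $B$ into finitely many intervals on which $F_t$ is constant. In each, let $h_t=+1$ on a subinterval of relative length $(1+\beta_t)/2$, and let $h_t=-1$ on the rest. Then $\int_Bq_th_t=\beta_tb_t$, which is (5).

On each of these intervals, the average of $w_{t+1}$ is $w_t(1-r\beta_t)/\sqrt{1-r^2}\le w_t$. Since $w/(1+w)$ is concave and increasing, the average of $q_{t+1}$ is at most $q_t$. Both invariants thus hold on round $t+1$, which completes the construction. ■

## References

J. K. Bradley. FilterBoost: Regression and classification on large datasets. Data Analysis Project (joint work with R. E. Schapire), Machine Learning Department, Carnegie Mellon University, n.d.

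J. K. Bradley and R. E. Schapire. FilterBoost: Regression and classification on large datasets. In *Advances in Neural Information Processing Systems 20*, 2007.

M. Collins, R. E. Schapire, and Y. Singer. Logistic regression, AdaBoost and Bregman distances. *Machine Learning*, 48:253–285, 2002.

C. Domingo and O. Watanabe. MadaBoost: A modification of AdaBoost. In *13th Annual Conference on Computational Learning Theory*, pages 180–189, 2000.

R. Impagliazzo. Hard-core distributions for somewhat hard problems. In *36th Annual Symposium on Foundations of Computer Science*, pages 538–545, 1995.

T. Naghibi and B. Pfister. A boosting framework on grounds of online learning. arXiv:1409.7202, 2014.

F. Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.

R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37:297–336, 1999.

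R. A. Servedio. Smooth boosting and learning with malicious noise. *Journal of Machine Learning Research*, 4:633–648, 2003.

S. Shalev-Shwartz and Y. Singer. Convex repeated games and Fenchel duality. In *Advances in Neural Information Processing Systems 19*, 2006.

M. Telgarsky. Boosting with the logistic loss is consistent. In *26th Annual Conference on Learning Theory*, 2013. arXiv:1305.2648.
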